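# Tensor Powers of Semidefinite Programs and Extended Dual Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$th tensor power of the real semidefinite program
$$\sup\{\,\langle c,x\rangle \mid Ax=b,\ x\succeq 0\,\} \tag{P}$$
has data $A^{\otimes k},b^{\otimes k},c^{\otimes k}$. If $c\succeq 0$, then tensor powers of ordinary dual solutions are dual solutions again. We ask what happens to the solutions of an extended dual. We

- prove that if $(P)$ and its dual are feasible and $c\succeq0$, then the $k$th power has value $\gamma^k$ up to a polynomial factor. Here $\gamma$ is the value of the extended dual with two more matrix inequalities, and it can lie strictly inside the duality gap. We find the exact worst-case degree of the polynomial.
- characterize the infeasible semidefinite systems that have a feasible power.
- show that the powers of a feasible system can be facially reduced in a number of steps that does not depend on $k$.

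The formula for $\gamma$ fails for complex Hermitian programs.

## 1 Introduction

**Multiplying dual solutions** Let $Ax=(\langle a_1,x\rangle,\dots,\langle a_m,x\rangle)$, where $x$, $c$ and the $a_i$ are real symmetric matrices of order $n$. The dual of $(P)$ is
$$\inf\{\,\langle b,y\rangle \mid A^*y\succeq c\,\}, \tag{D}$$
and the $k$th power of $(P)$ is the program of order $n^k$
$$\begin{array}{rl}\sup & \langle c^{\otimes k},x\rangle\\ \text{s.t.} & \langle a_{i_1}\otimes\cdots\otimes a_{i_k},x\rangle=b_{i_1}\cdots b_{i_k}\quad\text{for all } i_1,\dots,i_k,\\ & x\succeq0.\end{array} \tag{$P_k$}$$
Suppose that $c\succeq0$ and that $(P)$ and $(D)$ are feasible. Denote the three optimal values by $p$, $d$ and $p_k$. Tensor powers of primal and dual solutions are feasible, so
$$p^k\le p_k\le d^k .$$
Thus $p_k=p^k$ when there is no duality gap. This is a product rule of Mittal and Szegedy [6].

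**Extended duals** A gap can always be removed. Let $F_{\min}$ be the smallest face of the semidefinite cone that contains the feasible set of $(P)$. By the facial reduction theory of Borwein and Wolkowicz [3],
$$\inf\{\,\langle b,y\rangle\mid A^*y-c\in F_{\min}^*\,\} \tag{$D_{\rm ext}$}$$
has value $p$ and attains it. Ramana's dual [10] is an explicit semidefinite program with the same property. Pataki [7, 8], building on [11], derived it from an extended formulation of $F_{\min}^*$, in which semidefinite matrices $u^i$ are paired with tangent vectors $v^i$.

**The question** Can the solutions of $(D_{\rm ext})$ be multiplied, as those of $(D)$ can? The obstacle is visible in the formulation of [7]: if $v$ is tangent to the semidefinite cone at $u$, then $v\otimes v$ need not be tangent at $u\otimes u$. So we also ask how much of the strength of $(D_{\rm ext})$ survives in high powers, that is, what $\lim p_k^{1/k}$ is.

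**Related Literature** Product rules go back to Lovász's work on the Shannon capacity. General sufficient conditions were given by Mittal and Szegedy [6] and by Lee and Mittal [5]. Their theorems assume that there is no duality gap, and we know of no earlier study of powers without this assumption. A different way to reach values inside the gap, by perturbing the data, was analyzed in [14].

Our main theorem resembles Bini's [2], that approximate bilinear algorithms become exact in tensor powers at a polynomial cost. His interpolation uses coefficients of both signs, so it does not preserve semidefiniteness. We use instead the partially independent random bits of [1, 9]. We also use that products of real symmetric matrices cannot detect a partial transpose, a familiar fact in real quantum theory [15].

**Contributions** Call $y$ *dominated* if
$$-A^*y'\preceq A^*y\preceq A^*y'\quad\text{for some } y'.$$
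When $c\succeq0$, all solutions of $(D)$ are dominated, but those of $(D_{\rm ext})$ need not be. Let $s\ge1$ be the length of a facial reduction sequence for the system $A^*y\succeq0$. One can take $s\le n$. We

(1) prove that if $c\succeq0$ and $(P)$, $(D)$ are feasible, then for some $\kappa>0$ and all $k>2^s$
$$\kappa\,k^{-(2^{s-1}-1)}\,\gamma^k\le p_k\le\gamma^k ,$$
where $\gamma$ is the value of $(D_{\rm ext})$ restricted to dominated $y$. Hence the product rule holds for all $k$ exactly when $(D_{\rm ext})$ has a dominated optimal solution.

(2) determine, for any feasible $(P)$ and any $c$, the exponential growth rate of the largest absolute value of the objective of $(P_k)$.

(3) characterize the systems with a feasible power. If such a power exists, the $2^s$th is one.

(4) show that the exponent in (1) and the number $2^s$ in (3) are optimal for every $s$.

(5) prove that if $(P)$ is feasible, then the minimal cones of all high powers are determined by one of them, and their singularity degrees are bounded.

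Section 2 collects the preliminaries. Section 3 contains the key lemma on tangent vectors and proves (3). Section 4 proves (1) and (2). Section 5 proves (4) and gives the Hermitian counterexample. Section 6 proves (5) and lists some open questions.

## 2 Preliminaries

**Matrices** Matrices are real unless stated otherwise, and $\langle g,x\rangle=\sum g_{ij}x_{ij}$ even if $x$ is not symmetric. We write $\mathcal R$ and $\mathcal N$ for range and null space, and $e_i$ for unit vectors. For a subspace $U$, let $\mathcal S(U)$ be the set of symmetric matrices with range in $U$, and $\mathcal S_+(U)$ the set of semidefinite ones. Put $\mathcal S^n=\mathcal S(\mathbb R^n)$. The tangent space of the semidefinite cone at $u\succeq0$ is
$$\tan(u)=\mathcal S(\mathcal N(u))^\perp=\{\,w+w^T\mid \mathcal R(w)\subseteq\mathcal R(u)\,\}. \tag{2.1}$$

**Facial reduction sequences** Let $\mathcal L\subseteq\mathcal S^n$ be a subspace, and let $U$ be the largest range of a semidefinite matrix in $\mathcal L$. By a *facial reduction sequence (FRS)* of length $t$ for $\mathcal L$ we mean matrices with
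$$u^0=0,\qquad u^i\succeq0,\quad v^i\in\tan(u^{i-1}),\quad u^i+v^i\in\mathcal L^\perp\quad(i=1,\dots,t), \tag{2.2}$$
and $\mathcal N(u^t)=U$. This is the disaggregated form of [7, Section 5]. The partial sums of the output of the facial reduction algorithm form such a sequence, so one of length at most $n$ exists [7, Theorems 3.2 and 5.1]. The least length is the *singularity degree* [13].

**The minimal cone** If $(P)$ is feasible, then $\bar x$ denotes a feasible solution of maximum rank, and $V=\mathcal R(\bar x)$. So $F_{\min}=\mathcal S_+(V)$. An FRS for $(P)$ is an FRS for $\mathcal L=\mathcal N(A)+\mathbb R\bar x$, for which
$$\mathcal L^\perp=\{\,A^*y\mid\langle b,y\rangle=0\,\}.$$
By [7, Sections 4 and 5], $F_{\min}^*$ consists of the matrices in $\mathcal S^n_++\tan(u^n)$, where $(u^i,v^i)$ ranges over the solutions of (2.2) with this $\mathcal L$ and $t=n$. Each tangent constraint can be written as a matrix inequality of order $2n$. So $F_{\min}^*$ has an explicit semidefinite description of polynomial size.

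**Dominated multipliers** Fix a semidefinite $\bar a=A^*\bar y$ of maximum rank, and put
$$W=\mathcal R(\bar a),\qquad T=\mathcal S(W)^\perp,\qquad \Lambda=AT.$$
Every semidefinite matrix in $\mathcal R(A^*)$ has range in $W$, and $\bar a$ is positive definite on $W$. Hence
$$y\text{ is dominated}\iff A^*y\in\mathcal S(W)\iff y\in\Lambda^\perp. \tag{2.3}$$
For the same reason, if $c\succeq0$, then $(D)$ is feasible iff $c\in\mathcal S(W)$.

**Tensor products** We write the equations of $(P_k)$ as $A_kx=b^{\otimes k}$, so that $A_k(x_1\otimes\cdots\otimes x_k)=Ax_1\otimes\cdots\otimes Ax_k$. Permuting the $k$ factors preserves the feasible set. We need two standard facts. First, as in [5, 6],
$$g_1\succeq\pm c_1,\quad g_2\succeq\pm c_2\quad\Longrightarrow\quad g_1\otimes g_2\succeq\pm\,c_1\otimes c_2, \tag{2.4}$$
because $2(g_1\otimes g_2\pm c_1\otimes c_2)=(g_1+c_1)\otimes(g_2\pm c_2)+(g_1-c_1)\otimes(g_2\mp c_2)$.

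Second, let $x$ be feasible for $(P_{j+l})$ and let $A^*y\succeq0$. Define the *contraction* $x'\in\mathcal S^{n^j}$ by $\langle g,x'\rangle=\langle g\otimes(A^*y)^{\otimes l},x\rangle$ for all symmetric $g$. Then
$$x'\succeq0,\qquad A_jx'=\langle b,y\rangle^l\,b^{\otimes j}. \tag{2.5}$$

**Partially independent bits** Consider random bits $\omega_1,\dots,\omega_k$ with mean $\theta\in(0,1)$, any $t$ or fewer of which are independent. Let $\mu(k,t,\theta)$ be the largest possible probability that all of them equal $1$. Clearly $\mu(k,t,\theta)\ge\theta^k$, with equality if $k\le t$, and $\mu(k,1,\theta)=\theta$.

**Theorem 2.1. (Benjamini, Gurel-Gurevich and Peled; Peled, Yadin and Yehudayoff)** *For fixed $t\ge1$ and $\theta\in(0,1)$, we have $\mu(k,t,\theta)=\Theta(k^{-\lfloor t/2\rfloor})$ as $k\to\infty$.* ■

For even $t$ this is in [9, Corollary 1.3]. The odd case follows from the identity $\mu(k,t,\theta)=\theta\,\mu(k-1,t-1,\theta)$ of [1], which is (1.1) in [9].

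**Key assumptions and notation** Throughout,
$$\boxed{(u^i,v^i)_{i=1}^s\text{ is an FRS for }\mathcal L=\mathcal R(A^*),\qquad s\ge1,\qquad r=2^s.}$$
If $W=\mathbb R^n$, we can take $s=1$ and $u^1=v^1=0$. Note that
$$A(u^i+v^i)=0,\qquad \mathcal R(u^s)=W^\perp,\qquad \tan(u^s)=T.$$

## 3 Powers of Tangent Vectors

**Recession directions** Let $\bar z_k$ be a semidefinite matrix of maximum rank with $A_k\bar z_k=0$, and let $Z_k$ be its range. This subspace is invariant under permutations of the factors. Since $A_{j+l}(\bar z_j\otimes I)=0$ and $\langle\bar a^{\otimes k},\bar z_k\rangle=0$,
$$Z_j\otimes\mathbb R^{n^l}\subseteq Z_{j+l},\qquad Z_k\perp W^{\otimes k}. \tag{3.1}$$
If $z\in\mathcal S(Z_k)$, then $\tau\bar z_k\pm z\succeq0$ for large $\tau$.

We write $x\equiv x'$ if $\langle g_1\otimes\cdots\otimes g_k,x-x'\rangle=0$ for all $g_1,\dots,g_k\in\mathcal S^n$. Such matrices have the same objective value in $(P_k)$ and the same image under $A_k$. The relation is compatible with linear combinations, tensor products and permutations of the factors.

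The next lemma shows that one step of facial reduction can be traded for doubling the number of factors.

**Lemma 3.1. (Doubling)** *Let $1\le i\le s$, $q=2^{i-1}$ and $U=\mathcal R(u^i)$. Then*

*(1) $U^{\otimes q}\subseteq Z_q$.*

*(2) For all $v_1,\dots,v_{2q}\in\tan(u^i)$ there is $z\in\mathcal S(Z_{2q})$ with $v_1\otimes\cdots\otimes v_{2q}\equiv z$.*

**Proof** We have $v^1\in\tan(0)=\{0\}$, so $Au^1=0$, and (1) holds for $i=1$.

Assume (1) for some $i$. By (2.1), write $v_j=w_j+w_j^T$ with $\mathcal R(w_j)\subseteq U$, and set
$$w=w_1\otimes\cdots\otimes w_q\otimes w_{q+1}^T\otimes\cdots\otimes w_{2q}^T .$$
Then
$$\mathcal R(w)\subseteq U^{\otimes q}\otimes\mathbb R^{n^q},\qquad \mathcal R(w^T)\subseteq\mathbb R^{n^q}\otimes U^{\otimes q}.$$
By (1) and (3.1), both ranges lie in $Z_{2q}$. Since $v_j\equiv2w_j\equiv2w_j^T$, the matrix $z=2^{2q-1}(w+w^T)$ satisfies (2).

Now assume (2) for some $i<s$, and choose $z\in\mathcal S(Z_{2q})$ with $(v^{i+1})^{\otimes2q}\equiv z$. As $Au^{i+1}=-Av^{i+1}$ and $2q$ is even, for large $\tau$ the matrix
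$$(u^{i+1})^{\otimes 2q}+(\tau\bar z_{2q}-z)$$
is a sum of two semidefinite matrices and lies in $\mathcal N(A_{2q})$. So the range of the first summand is contained in $Z_{2q}$. This is (1) for $i+1$. ■

**Repairing a solution** Let $\mathcal I_k$ be the span of the products $x_1\otimes\cdots\otimes x_k$ of symmetric matrices in which at least $r$ factors belong to $T$. We call $x\in\mathcal S^{n^k}$ *repairable* if
$$x\succeq0\quad\text{and}\quad A_kx-b^{\otimes k}\in A_k\mathcal I_k .$$

**Lemma 3.2.** *The following hold.*

*(1) Every element of $\mathcal I_k$ is equivalent, under $\equiv$, to an element of $\mathcal S(Z_k)$.*

*(2) If $x$ is repairable, then $(P_k)$ has a feasible solution $x'$ with $\langle c^{\otimes k},x'\rangle=\langle c^{\otimes k},x\rangle$ for all $c\in\mathcal S(W)$.*

**Proof of (1)** Apply Lemma 3.1(2) with $i=s$ to $r$ factors from $T$, and use (3.1) for the other factors.

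**Proof of (2)** By (1), $A_kx-b^{\otimes k}=A_kz$ for some $z\in\mathcal S(Z_k)$. So $x'=x+\tau\bar z_k-z$ is feasible for large $\tau$. The range of $x'-x$ lies in $Z_k$, which is orthogonal to $W^{\otimes k}$. ■

**Theorem 3.3. (Feasibility of powers)** *Let $A$ and $b$ be arbitrary.*

*(1) If $\langle b,y\rangle=0$ whenever $A^*y\succeq0$, then $(P_k)$ is feasible for all $k\ge2^s$.*

*(2) Otherwise, $(P_k)$ is feasible iff either $(P)$ is feasible, or $k$ is even and the system $Ax=-b$, $x\succeq0$ is feasible.*

**Proof of (1)** A dominated $y$ is a difference of two vectors whose images under $A^*$ are semidefinite. So (2.3) gives $b\in\Lambda$, say $b=Av$ with $v\in T$. For $k\ge r$ we have $v^{\otimes k}\in\mathcal I_k$, so $x=0$ is repairable.

**Proof of (2)** For the "if" part take tensor powers of a solution. For the converse, choose $y$ with $A^*y\succeq0$ and $\langle b,y\rangle\ne0$. By (2.5), a solution of $(P_k)$ yields $x'\succeq0$ with $Ax'=\langle b,y\rangle^{k-1}b$. The scalar on the right is nonzero, and it is positive if $k$ is odd. ■

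## 4 The Asymptotic Value

In this section $(P)$ is feasible and $c\in\mathcal S^n$ is arbitrary. We put
$$p_k=\sup\{\,|\langle c^{\otimes k},x\rangle|\ \mid x\text{ is feasible for }(P_k)\,\},$$
which agrees with the earlier definition when $c\succeq0$. For $c\in\mathcal S(W)$ define
$$\left.\begin{array}{rl}\gamma=\inf & \langle b,y\rangle\\ \text{s.t.} & A^*y-c\in F_{\min}^*,\quad A^*y+c\in F_{\min}^*,\\ & -A^*y'\preceq A^*y\preceq A^*y'.\end{array}\right\} \tag{$D_\infty$}$$
By Section 2, this is an explicit semidefinite program of polynomial size. If $c\succeq0$, then the second constraint follows from the first, and $(D_\infty)$ is $(D_{\rm ext})$ restricted to dominated $y$.

**Theorem 4.1. (The value of high powers)** *Suppose that $(P)$ is feasible.*

*(1) Let $c\in\mathcal S(W)$, and suppose $c-A^*y\in F_{\min}^\perp$ for some dominated $y$. Then the objective of $(P_k)$ is constant on the feasible set, and $p_k=p_1^k$.*

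*(2) For all other $c\in\mathcal S(W)$ we have $0<\gamma<\infty$, and there is $\kappa>0$ such that*
$$\kappa\,k^{-(2^{s-1}-1)}\,\gamma^k\le p_k\le\gamma^k\qquad\text{for all }k>2^s. \tag{4.1}$$

*(3) Let $c\notin\mathcal S(W)$. If $c\in\mathcal R(A^*)$, then $p_k=p_1^k$. Otherwise $p_k=\infty$ for all $k>2^s$.*

We need three lemmas. Let $\Pi$ be the orthogonal projection onto $W$, and let $B=\Pi V$. Then
$$\Pi F_{\min}\Pi=\mathcal S_+(B). \tag{4.2}$$
Let $N_k$ be the common null space of the feasible solutions of $(P_k)$. The minimal cone of $(P_k)$ is then $F_k=\mathcal S_+(N_k^\perp)$. The subspace $N_k$ is invariant under permutations of the factors.

**Lemma 4.2.** *The following hold.*

*(1) $N_j\otimes W\subseteq N_{j+1}$ for all $j\ge1$.*

*(2) If $x\in F_k$, then $\Pi^{\otimes k}x\,\Pi^{\otimes k}\in\mathcal S_+(B^{\otimes k})$.*

*(3) If $c\in\mathcal S(W)$ and $y$ is feasible for $(D_\infty)$, then $A_k^*y^{\otimes k}\pm c^{\otimes k}\in F_k^*$. In particular, $p_k\le\langle b,y\rangle^k$.*

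**Proof of (1)** Let $x$ be feasible for $(P_{j+1})$, and let $x'$ be its contraction with $\bar a$. Put $\varepsilon=\langle b,\bar y\rangle=\langle\bar a,\bar x\rangle\ge0$. By (2.5), $(x'+\bar x^{\otimes j})/(1+\varepsilon)$ is feasible for $(P_j)$. So for $\xi\in N_j$,
$$\langle\xi\xi^T\otimes\bar a,x\rangle=\xi^Tx'\xi=0,$$
and $x$ vanishes on $\xi\otimes W$.

**Proof of (2)** We have $W\cap B^\perp=W\cap V^\perp\subseteq N_1$. By (1) and symmetry, $N_k$ contains the orthogonal complement of $B^{\otimes k}$ in $W^{\otimes k}$.

**Proof of (3)** Both $g=A^*y$ and $c$ lie in $\mathcal S(W)$. By (4.2), the quadratic forms $g\pm c$ are nonnegative on $B$. By (2.4), the forms $g^{\otimes k}\pm c^{\otimes k}$ are nonnegative on $B^{\otimes k}$. They lie in $\mathcal S(W^{\otimes k})$, so (2) shows that they belong to $F_k^*$. Finally, $\langle g^{\otimes k},x\rangle=\langle b,y\rangle^k$ for feasible $x$. ■

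**Lemma 4.3.** *If $c\in\mathcal S(W)$, then $\gamma$ is finite and attained, and*
$$\gamma=\max\{\,\langle c,x_+-x_-\rangle\mid x_+,x_-\in F_{\min},\ A(x_++x_-)-b\in\Lambda\,\}. \tag{4.3}$$

**Proof** By (2.3), the last constraint says that $\langle A^*y,x_++x_-\rangle=\langle b,y\rangle$ for all dominated $y$. So the objective and the equations depend only on $\Pi x_\pm\Pi$, and by (4.2) these matrices range over the closed cone $\mathcal S_+(B)$. The equation for $\bar y$ bounds them, so the maximum is finite and attained.

The conic dual of this problem is $(D_\infty)$. The feasible point $(\bar x/2,\bar x/2)$ lies in the relative interior of $F_{\min}\times F_{\min}$. Hence the two values agree, and the dual attains its value. ■

**Lemma 4.4. (Mixing)** *Let $x^0,x^1\succeq0$, $\theta\in(0,1)$ and $\lambda\in\Lambda$ satisfy $Ax^j=b+(j-\theta)\lambda$ for $j=0,1$. Then for every $l\ge1$ there is a repairable $\sigma\in\mathcal S^{n^l}$ with*
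$$\sigma\succeq\mu(l,r-1,\theta)\,(x^1)^{\otimes l}.$$

**Proof** Take bits $\omega_1,\dots,\omega_l$ that attain $\mu(l,r-1,\theta)$, and set
$$\sigma=\mathbb E\,[\,x^{\omega_1}\otimes\cdots\otimes x^{\omega_l}\,].$$
The inequality is clear. For $S\subseteq\{1,\dots,l\}$, let $\lambda_S$ be the tensor product with $\lambda$ in the positions of $S$ and $b$ elsewhere. Then
$$A_l\sigma=\sum_S\mathbb E\Big[\prod_{i\in S}(\omega_i-\theta)\Big]\lambda_S .$$
The empty set contributes $b^{\otimes l}$, and the coefficients with $1\le|S|<r$ vanish. The remaining terms lie in $A_l\mathcal I_l$, because $\lambda\in AT$ and $b=A(\theta x^1+(1-\theta)x^0)$. ■

**Proof of Theorem 4.1(1)** By (4.2), the forms $c$ and $A^*y$ agree on $B$. So Lemma 4.2(2) gives
$$\langle c^{\otimes k},x\rangle=\langle(A^*y)^{\otimes k},x\rangle=\langle b,y\rangle^k$$
for all feasible $x$.

**Proof of Theorem 4.1(2)** The upper bound follows from Lemmas 4.2(3) and 4.3.

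By assumption, $c$ is not in the subspace $A^*(\Lambda^\perp)+F_{\min}^\perp$. So there is $h$ with
$$h\in\mathcal S(V),\qquad Ah\in\Lambda,\qquad\langle c,h\rangle>0 .$$
Scale it so that $\bar x\succeq\pm h$. Taking $x_\pm=(\bar x\pm h)/2$ in (4.3) shows that $\gamma>0$.

Now let $x_\pm$ be optimal in (4.3), and put $x^1=x_++x_-$. Since $x^1\in F_{\min}$, there are $\theta\in(0,1)$ and $x^0\succeq0$ with
$$\bar x=\theta x^1+(1-\theta)x^0 .$$
Lemma 4.4 applies with $\lambda=(Ax^1-b)/(1-\theta)$. Let $l=k-r$ and $\delta=\mu(l,r-1,\theta)$, and let $\sigma$ be the matrix it provides. Consider the two matrices
$$\sigma\otimes\bar x^{\otimes r}\ \pm\ \delta\,(x_+-x_-)^{\otimes l}\otimes h^{\otimes r}. \tag{4.4}$$
By (2.4),
$$\sigma\succeq\delta(x^1)^{\otimes l}\succeq\pm\delta(x_+-x_-)^{\otimes l},\qquad \bar x^{\otimes r}\succeq\pm h^{\otimes r}.$$
Applying (2.4) once more shows that both matrices are semidefinite. The first term of (4.4) is repairable, since $\sigma$ is repairable and $\bar x$ is feasible. The image of the second term under $A_k$ lies in $A_k\mathcal I_k$, since $Ah\in AT$. So both matrices are repairable.

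By Lemma 3.2(2), $(P_k)$ has two feasible solutions whose objective values differ by $2\delta\gamma^l\langle c,h\rangle^r$. Therefore
$$p_k\ge\mu(k-r,r-1,\theta)\,\gamma^{k-r}\langle c,h\rangle^r .$$
As $\lfloor(r-1)/2\rfloor=2^{s-1}-1$, Theorem 2.1 yields (4.1).

**Proof of Theorem 4.1(3)** If $c=A^*y$, then the objective of $(P_k)$ equals $\langle b,y\rangle^k$ on the feasible set. Otherwise there are $v\in T$ and $h\in\mathcal N(A)$, neither of which is orthogonal to $c$. For $k>r$, Lemma 3.2(1) gives $z\in\mathcal S(Z_k)$ with $z\equiv v^{\otimes(k-1)}\otimes h$. Then $A_kz=0$ and $\langle c^{\otimes k},z\rangle\ne0$. For large $\tau$, both $\tau\bar z_k+z$ and $\tau\bar z_k-z$ are recession directions of $(P_k)$, and the objective is nonzero on at least one of them. ■

We can now answer the question of the Introduction.

**Corollary 4.5. (When extended dual solutions multiply)** *Suppose that $(P)$ is feasible and $c\succeq0$. If $(D)$ is infeasible, then $p_k=\infty$ for all $k>2^s$. If $(D)$ is feasible, then $p\le\gamma\le d$ and (4.1) holds, so $p_k^{1/k}\to\gamma$. In this case the following are equivalent.*

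*(1) $p_k=p^k$ for all $k$.*

*(2) $p=\gamma$.*

*(3) $(D_{\rm ext})$ has a dominated optimal solution.*

*(4) $(D_{\rm ext})$ has an optimal solution $y$ such that, for all $k$, the vector $y^{\otimes k}$ is optimal in the extended dual of $(P_k)$.*

**Proof** If $(D)$ is infeasible, then $c$ is neither in $\mathcal S(W)$ nor in $\mathcal R(A^*)$, and Theorem 4.1(3) applies.

Otherwise $c\in\mathcal S(W)$. Every solution of $(D)$ is feasible for $(D_\infty)$, and every solution of $(D_\infty)$ is feasible for $(D_{\rm ext})$. So $p\le\gamma\le d$. In the case of Theorem 4.1(1), the vector $y$ given there is feasible for $(D_\infty)$ and has value $p$, so $p_k=\gamma^k$. Thus (4.1) holds in both cases.

This proves $(1)\Rightarrow(2)$. Attainment in Lemma 4.3 gives $(2)\Rightarrow(3)$. Lemma 4.2(3) and $p_k\ge p^k$ give $(3)\Rightarrow(4)$. Finally $(4)\Rightarrow(1)$, since the extended dual of $(P_k)$ has value $p_k$. ■

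**Example 4.6. (Three different values)** With $n=6$, maximize $x_{22}+2x_{44}$ subject to
$$x_{11}=0,\qquad x_{22}+x_{33}+x_{44}=1,\qquad x_{22}-2x_{15}=\tfrac12,\qquad x_{44}-2x_{16}=0 .$$
The first row of a feasible $x$ vanishes, so $p=1/2$ and $V=\operatorname{span}\{e_2,e_3,e_5,e_6\}$. The fifth and sixth diagonal entries of $A^*y$ are zero, so $y$ is dominated iff $y_3=y_4=0$. For such $y$ we have $\langle b,y\rangle=y_2$. The constraint of $(D)$ then requires $y_2\ge2$, while that of $(D_{\rm ext})$ requires only $y_2\ge1$. Hence
$$p=\tfrac12,\qquad\gamma=1,\qquad d=2 .$$
The powers use the slack in the third equation, but they never gain access to $x_{44}$.

## 5 Sharpness

The bounds above grow exponentially in $s$, and they cannot be improved. The examples use a chain of constraints of the kind that appears in Sturm's work on error bounds [13].

**Theorem 5.1.** *Let $s\ge1$ and $\theta\in(0,1)$. There are instances of the following kinds, in each of which $\mathcal R(A^*)$ has an FRS of length $s$.*

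*(1) A program of order $s+3$, with $c\succeq0$ and with $(P)$ and $(D)$ feasible, for which $\gamma=1$ and*
$$p_k=\mu(k,2^s-1,\theta)\qquad\text{for all }k.$$
*Thus $p_k=p^k$ for all $k<2^s$, and $p_k=\Theta(k^{-(2^{s-1}-1)})$.*

*(2) A system of order $s+1$ whose $k$th power is feasible iff $k\ge2^s$.*

**Proof of (1)** Index the rows and columns by $+,-,0,1,\dots,s$. We maximize $x_{++}$ subject to
$$\left.\begin{array}{rcll}x_{00}&=&0\\ x_{jj}-2x_{0,j+1}&=&0&(j=1,\dots,s-1)\\ x_{++}+x_{--}&=&1\\ x_{++}-2x_{01}&=&\theta .\end{array}\right\} \tag{5.1}$$
Call the constraint matrices $a_0,\dots,a_{s-1},a_\circ,a_*$. The system is feasible, and $(D)$ is feasible because $a_\circ\succeq c$. The $s$ matrices
$$e_se_s^T,\qquad e_je_j^T+\tfrac12(e_0e_{j+1}^T+e_{j+1}e_0^T)\quad(j=s-1,\dots,1)$$
lie in $\mathcal N(A)$. Their partial sums, split into diagonal and off-diagonal parts, form an FRS for $\mathcal R(A^*)$, with $W=\mathcal R(a_0+a_\circ)=\operatorname{span}\{e_+,e_-,e_0\}$.

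Let $v=e_0e_1^T+e_1e_0^T\in T$. Lemma 4.4 applies with $x^1=e_+e_+^T$, $x^0=e_-e_-^T$ and $\lambda=-Av/2$. Together with Lemma 3.2(2), it gives $p_k\ge\mu(k,r-1,\theta)$.

For the reverse inequality let $x$ be feasible for $(P_k)$. Its rows are indexed by words of length $k$. Give the letter $j\ge1$ weight $2^{j-1}$, and give the letters $+,-,0$ weight zero. The weight of a word is the sum of the weights of its letters.

*Claim. If a word contains $0$ and has weight less than $2^{s-1}$, then its row in $x$ vanishes.*

Suppose not. Among the counterexamples of least weight, choose a word $\omega$ with the most zeros. It does not contain the letter $s$. Consider the equation of $(P_k)$ whose $i$th factor is $a_j$ if $\omega_i=j$, and is $a_\circ$ if $\omega_i=\pm$. Its right hand side is zero, since one factor is $a_0$.

The left hand side is a sum of diagonal entries, one of which is $x_{\omega\omega}$, plus multiples of off-diagonal entries $x_{\alpha\beta}$. Apart from changes of the signs $\pm$, the words $\alpha$ and $\beta$ arise from $\omega$ as follows. In each position of some nonempty set, a letter $j\ge1$ becomes $0$ in one word and $j+1$ in the other. So both words contain $0$, their average weight equals the weight of $\omega$, and their average number of zeros exceeds that of $\omega$.

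Hence one of $\alpha,\beta$ has smaller weight than $\omega$, or has the same weight and more zeros. Its row vanishes by the choice of $\omega$, so $x_{\alpha\beta}=0$. It follows that $x_{\omega\omega}=0$, a contradiction. This proves the claim.

Next let $|S|<2^s$, and take the equation with $a_*$ in the positions of $S$ and $a_\circ$ elsewhere. For each off-diagonal entry $x_{\alpha\beta}$ in it there is a nonempty $J\subseteq S$ with $\{\alpha_i,\beta_i\}=\{0,1\}$ for $i\in J$, while all other letters are signs. One of the two words has at most $|J|/2<2^{s-1}$ ones and at least one zero. By the claim, $x_{\alpha\beta}=0$. So the equation reads
$$\sum\{\,x_{\omega\omega}\mid\omega\in\{+,-\}^k,\ \omega_i=+\text{ for all }i\in S\,\}=\theta^{|S|}.$$
Thus these diagonal entries are the joint distribution of $k$ bits with mean $\theta$, any $r-1$ of which are independent. The objective is the probability that all bits equal $+$. So $p_k=\mu(k,r-1,\theta)$. Theorem 2.1 gives the asymptotics, and then Corollary 4.5 gives $\gamma=1$.

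**Proof of (2)** Use the indices $0,\dots,s$, keep the first two lines of (5.1), and add the equation $\langle v,x\rangle=1$. The same FRS works, now with $W=\operatorname{span}\{e_0\}$. Since $b=Av/2\in\Lambda$, Theorem 3.3(1) shows that the powers with $k\ge2^s$ are feasible.

The claim remains valid for this system. If $k<2^s$, it forces every entry in $\langle v^{\otimes k},x\rangle$ to vanish, by the argument above with $J=\{1,\dots,k\}$. But this expression must equal $1$. ■

Lemma 3.1 used $w\equiv w^T$, which has no counterpart for Hermitian matrices and conjugate transposes. The formula itself fails in that setting.

**Example 5.2. (Hermitian programs)** Let $x$ be a Hermitian semidefinite matrix indexed by $+,-,0,1$, and let $\theta\in(0,1)$. Maximize $x_{++}$ subject to
$$x_{00}=0,\qquad x_{++}+x_{--}=1,\qquad x_{++}-x_{01}=\theta,$$
where the last equation stands for its real and imaginary parts. Only the first two equations can have nonzero multipliers in a dominated $y$, so the analogue of $(D_\infty)$ has value $1$.

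In the $k$th power, products of the first two equations force the rows of all words over $\{+,-,0\}$ that contain $0$ to vanish. A complex linear combination of the equations gives
$$\sum_{J\subseteq\{1,\dots,k\}}(-1)^{|J|}x_{\alpha_J\beta_J}=\theta^k .$$
Here $\alpha_J$ and $\beta_J$ have $0$ and $1$, respectively, in the positions of $J$, and $+$ elsewhere. Only the term $J=\emptyset$ survives. So $p_k=\theta^k$, and $p_k^{1/k}$ does not tend to $1$.

## 6 The Minimal Cones of the Powers

The general bound on the length of an FRS for $(P_k)$ is the order $n^k$. In fact one fixed sequence serves all high powers.

**Theorem 6.1. (Stabilization)** *Suppose that $(P)$ is feasible. Then there is $k_0$ such that for all $k\ge k_0$:*

*(1) $N_k$ is spanned by the images of $N_{k_0}\otimes W^{\otimes(k-k_0)}$ under permutations of the factors.*

*(2) The singularity degree of $(P_k)$ is at most that of $(P_{k_0})$.*

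The proof combines Lemma 3.1 with a leading-term argument that is standard in representation stability [12]. It uses Higman's lemma [4]: a set of words over a finite alphabet has only finitely many minimal elements in the subsequence order.

**Proof of (1)** Choose orthonormal bases of $W$ and $W^\perp$, and call their elements *inner* and *outer* letters. The words of length $k$ form an orthonormal basis of $\mathbb R^{n^k}$. Order them lexicographically. The *leading word* of a nonzero vector is the largest word that occurs in it. The dimension of a subspace equals the number of leading words of its vectors.

By Lemma 3.1(1) with $i=s$ and by (3.1), a word with at least $r/2$ outer letters lies in $Z_k$. As $(P_k)$ is feasible, $Z_k\subseteq N_k^\perp$. So no such word occurs in a vector of $N_k$.

Collect the leading words of the vectors in all the spaces $N_k$, and group them by their number of outer letters. There are at most $r/2$ groups. By Higman's lemma each group has finitely many minimal elements. Let $k_0\ge1$ bound the lengths of all these elements.

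Let $k\ge k_0$, and let $N_k'$ be the span described in (1). By Lemma 4.2(1), $N_k'\subseteq N_k$. Take a leading word $\omega$ of $N_k$. It has a subsequence $\omega'$ that is minimal in the same group, so $\omega$ arises from $\omega'$ by inserting inner letters only. The word $\omega'$ leads some $\xi\in N_j$ with $j\le k_0$.

Insert the same inner letters into $\xi$, as tensor factors in the same positions. By Lemma 4.2(1) the resulting vector lies in $N_k'$. Insertion preserves the lexicographic order, so its leading word is $\omega$. Thus $N_k'$ and $N_k$ have the same leading words, and they are equal.

**Proof of (2)** For a matrix $g$ of order $n^{k_0}$, let $\Phi(g)$ be the sum of the images of $g\otimes\bar a^{\otimes(k-k_0)}$ under all permutations of the $k$ factors. The linear map $\Phi$ preserves semidefiniteness, and by (2.1) it maps $\tan(u)$ into $\tan(\Phi(u))$. It also maps
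$$\{\,A_{k_0}^*y\mid\langle b^{\otimes k_0},y\rangle=0\,\}\quad\text{into}\quad\{\,A_k^*y\mid\langle b^{\otimes k},y\rangle=0\,\}.$$
Finally, if $u\succeq0$ has range $N_{k_0}$, then $\Phi(u)$ has range $N_k$ by (1). So $\Phi$ maps an FRS for $(P_{k_0})$ to an FRS of the same length for $(P_k)$. ■

Three questions remain open.

(1) The proof of Theorem 6.1 gives no estimate for $k_0$. Can it be bounded in terms of $n$ alone?

(2) What is $\lim p_k^{1/k}$ for feasible Hermitian programs with $c\succeq0$? Example 5.2 suggests that certificates in which $w$ occurs without its adjoint must be taken into account.

(3) For $c\succeq0$, Theorem 4.1 describes the maximum of $\langle c^{\otimes k},x\rangle$ and says nothing about the minimum. Is the growth rate of the minimum also given by an extended dual?
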